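\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb}

\newcommand{\carre}{\hfill $\blacksquare$}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{pro}{Proposition}

\title{\LARGE \bf
Controllability of Laplacian Networks under an Energy Budget:\\ An Asymptotically Sharp Degree Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In this paper, we ask how many control nodes a Laplacian network needs, and what their degrees should be, if every unit state has to be reached with input energy at most $\En$. Graphs are connected, undirected, and unweighted, time is continuous, and the main results are asymptotic as $\En\to\infty$. For networks with $n$ nodes and $O(n/\ln^2\En)$ control nodes, we derive an inequality between the distributions of logarithmic degrees of all nodes and of the control nodes. We then show that every pair of distributions satisfying it is realized by networks built from threshold graphs and Hadamard matrices. In particular, for $\En\le n^{8/3}$, the least number of control nodes over all topologies is $(16\pi^2/3+o(1))\,n/\ln^2\En$, and almost all control nodes of an optimal network have degree $\En^{1/8+o(1)}$. Finally, we prove that cographs themselves need $\Omega(n/\ln\En)$ control nodes.
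\end{abstract}

\section{Introduction}

Large networks are steered through a small part of their nodes. Which nodes to choose, and how few of them suffice, are therefore basic questions for formations, opinion dynamics, and other consensus-type systems \cite{mesbahi,rahmani,liu}. One would like answers that can be read from the graph and that tell a designer which graph to build. One would also like the resulting inputs to be of a usable size, which the rank conditions for controllability do not guarantee.

Earlier work falls into two groups. The first is concerned with exact controllability. For general graphs, symmetries, equitable partitions, and distances give bounds on the controllable subspace \cite{rahmani,zhang}. For special graphs there are complete answers. Extending \cite{aguilar}, Mousavi, Haeri, and Mesbahi \cite{mousavi} showed that on a connected threshold graph the answer depends on the degrees alone: a smallest control set consists of all nodes but one of each degree. They obtained a similar rule for cographs in \cite{mousavi2}. These results do not restrict the input, and the degree rule does not extend to general graphs.

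The second group is concerned with control energy. For Schur stable symmetric networks in discrete time, a fixed number of control nodes leads to exponential energy \cite{pasqualetti}; see \cite{olshevsky,baggio} for further spectral estimates and \cite{enyioha} for the effect of high degrees. In continuous time, Yan \emph{et al.} \cite{yan} proposed, from an approximate calculation and simulations, that $m$ control nodes in an undirected network of size $n$ need an energy $\En$ that is exponential in $n/m$. Each control node would then serve about $\ln\En$ nodes. The rigorous bounds on the decay of Gramian eigenvalues \cite{penzl,antoulas,beckermann} leave room for order $\ln^2\En$ when the spectrum is widely spread. However, they do not distinguish one control node from another, and they do not say what an unweighted graph can achieve.

In this paper, we show that under an energy budget there is a degree rule for \emph{all} connected graphs. Let us say that a node of degree $\En^{\tau}$ has level $\tau$. Roughly, a control node of level $a$ can serve
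\[
\frac{\ln^2\En}{\pi^2}\,\big(1-\max\{2a,\,3\tau-a\}\big)_+\,d\tau
\]
nodes with levels in $[\tau,\tau+d\tau]$, and no more.

We make three contributions, all for $\En\to\infty$. First, we prove that every sequence of networks that meets the budget with $m=O(n/\ln^2\En)$ obeys this rule, however long the control time. Second, we prove that there is no other constraint on the limiting distributions of levels: all distributions obeying the rule are realized by suitable networks, which meet the budget in unit time. This is an existence statement, and other networks with the same degrees may be uncontrollable. Third, for budgets at most polynomial in the permitted maximum degree, we find the least number of control nodes over all topologies, up to a factor $1+o(1)$, together with the level distribution of every optimal network. In such a network, the typical degree of a control node is, on the logarithmic scale, the cube root of the top of the bulk degree range. The best control nodes are thus neither leaves nor hubs. This may be compared with the observation in \cite{liu} that structural driver nodes avoid hubs.

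The facts on rational functions that we use are classical and are credited in \S II. The new steps are a bound on how strongly the control nodes of an unweighted graph can couple to each part of the spectrum, and a construction that attains this bound on all scales at once.

After the preliminaries in \S II, the degree condition is derived in \S III, and its converse is proved in \S IV. Optimal networks and cographs are treated in \S V, and \S VI contains closing remarks.

\section{Notation and Preliminaries}

This section fixes the terminology and collects the analytic tools.

\emph{Notation:} We write $a_+=\max\{a,0\}$. The identity matrix is $I$, with columns $e_j$. The all-ones vector and matrix are $\one_n$ and $\one_{n\times n}$, and $\one_H$ is the indicator vector of a set $H$. The Kronecker product is $\otimes$, and $\dagger$ denotes the pseudoinverse. We use $|\cdot|$ for cardinality, length, and the Euclidean norm. For a signal $z$, we set $\|z\|^2=\int_0^\infty|z(t)|^2dt$, and $\hat z$ is its Laplace transform. The unit mass at $a$ is $\delta_a$.

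\emph{Graph:} Graphs are simple, undirected, and unweighted. For $G=(V,E)$ of size $n$, the node $i$ has neighbor set $N(i)$ and degree $d(i)$, and $\Delta(G)$ is the maximum degree. The adjacency and degree matrices are $A$ and $D$, and $L=D-A$ is the Laplacian.

\emph{Eigenpairs:} The eigenvalues of $L$ are $0=\lambda_1\le\dots\le\lambda_n$. Recall that $\Delta(G)\le\lambda_n\le n$ and $L\preceq 2D$. For a connected graph with $n\ge2$, the normalized Laplacian is $\mathcal L=D^{-1/2}LD^{-1/2}$.

\subsection{Cographs and Threshold Graphs}

The \emph{union} of two disjoint graphs adds no edge between them, and their \emph{join} adds all such edges. \emph{Cographs} are the graphs generated from single nodes by these operations. A cograph is encoded by its \emph{cotree}, whose leaves are the nodes of the graph. Each internal node has at least two children and is labeled as a union or a join, and the labels alternate along every branch. If the graph can be built by adding one node at a time, it is a \emph{threshold graph}. Equivalently, it consists of a clique and an independent set whose neighborhoods are nested.

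We use the following case of the description of eigenvectors in \cite{merris,mousavi}, which can be checked by substitution. Suppose that a node $v\notin H$ has no neighbor in $H$, and that all nodes of $H\cup\{v\}$ have the same neighbors outside this set. Then
\begin{equation}
L(\one_H-|H|e_v)=d(v)\,(\one_H-|H|e_v).
\label{helmert}
\end{equation}

\subsection{Exponential Sums and Rational Filters}

Let $\kappa(\xi)=2\ln\coth(|\xi|/2)$. This function decreases on $(0,\infty)$, and for $z,\lambda>0$,
\begin{equation}
\Big(\frac{z-\lambda}{z+\lambda}\Big)^2=e^{-\kappa(\ln z-\ln\lambda)},\qquad
\int_0^\infty\kappa=\frac{\pi^2}{2}.
\label{kappa}
\end{equation}
The integral follows from $\kappa(\xi)=4\sum_{k\ \mathrm{odd}}e^{-k\xi}/k$ for $\xi>0$.

The first lemma contains standard inequalities for M\"untz systems; see \cite{borwein}.

\begin{lem}
Let $z(t)=\sum_k \gamma_ke^{-\rho_kt}$ be real, with distinct rates $\rho_k>0$, and let $\Lambda=\sum_k\rho_k$. Then
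\begin{gather}
\gamma_k^2\le 2\rho_k\exp\Big(\sum_{l\ne k}\kappa(\ln\rho_l-\ln\rho_k)\Big)\|z\|^2,\label{coef}\\
z(0)^2\le2\Lambda\|z\|^2,\qquad \|\dot z\|\le2\Lambda\|z\|.\label{markov}
\end{gather}
\label{lemexp}
\end{lem}

\emph{Proof:} The Gram matrix of the exponentials is the Cauchy matrix with entries $1/(\rho_k+\rho_l)$. The $k$th diagonal entry of its inverse is $2\rho_k\prod_{l\ne k}(\rho_k+\rho_l)^2/(\rho_k-\rho_l)^2$, which gives (\ref{coef}).

In the Gram--Schmidt basis of the exponentials, differentiation is a triangular matrix $F$ with diagonal entries $-\rho_k$. Integration by parts gives $F+F^T=-ww^T$, where $w$ lists the values of the basis functions at $0$. Hence $|w|^2=2\Lambda$ and $|F_{kl}|\le|w_kw_l|$, and (\ref{markov}) follows. \carre

The next lemma uses geometrically spaced zeros, as in Newman's work \cite{newman}. Letting their density vary is also a known device \cite{trefethen}.

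\begin{lem}
For every $\theta>0$ there is a constant $C$ with the following property. For every continuous nonincreasing $g:[\xi_0,\xi_1]\to[0,\infty)$, there is a multiset $Z$ of positive numbers such that $\sum_{z\in Z}\kappa(\ln z-\xi)\ge g(\xi)$ on $[\xi_0,\xi_1]$, and
\[
|Z|\le\frac{1+\theta}{\pi^2}\int_{\xi_0}^{\xi_1}g+C\big(g(\xi_0)+\xi_1-\xi_0+1\big).
\]
\label{lemzeros}
\end{lem}

\emph{Proof:} Choose $h>1$ with $2\int_{1/h}^h\kappa\ge\pi^2/(1+\theta)$, and let $\Gamma=h\pi^2/(1+\theta)$. Given an interval $\mathcal I$, let $\ln z$ run over the multiples of $1/h$ within distance $h$ of $\mathcal I$. There are at most $h|\mathcal I|+2h^2+1$ of them. Since $\kappa$ decreases, they contribute at least $2h\int_{1/h}^h\kappa\ge\Gamma$ at every $\xi\in\mathcal I$.

Do this for each nonempty interval $\{g>i\Gamma\}$, $i=0,1,\dots$. Each $\xi$ lies in $\lceil g(\xi)/\Gamma\rceil$ of these intervals. There are at most $g(\xi_0)/\Gamma+1$ intervals, of total length at most $\int g/\Gamma+\xi_1-\xi_0$. Both claims follow. \carre

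The last lemma is a form of the identity behind the low-rank approximation of Gramians \cite{penzl,beckermann}.

\begin{lem}
Let $G$ be connected. Let $\psi=q/p$, where $p,q$ are real polynomials, $\deg q\le\deg p$, and all roots of $p$ are negative. Suppose that $w\in\mathbb R^n$, $x\perp\one_n$, and
\begin{equation}
w^TL^ip(L)^{-1}x=0,\qquad 0\le i<\deg p.
\label{constraints}
\end{equation}
Then, for every nonzero imaginary $s$,
\[
w^T(sI+L)^{-1}\psi(L)x=\psi(-s)\,w^T(sI+L)^{-1}x.
\]
\label{lemfilter}
\end{lem}

\emph{Proof:} The polynomial $q(\lambda)-\psi(-s)p(\lambda)$ vanishes at $\lambda=-s$. Thus $(\psi(\lambda)-\psi(-s))/(s+\lambda)$ is a polynomial of degree less than $\deg p$, divided by $p(\lambda)$. Now apply (\ref{constraints}). \carre

\subsection{Problem Formulation}

A \emph{network} is a connected graph $G$ with a set $V_C$ of $m\ge1$ control nodes. Its dynamics is
\begin{equation}
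\dot x=-Lx+Bu,\qquad B=[e_j]_{j\in V_C}.
\label{dyn}
\end{equation}
We assume $n\ge2$, except for auxiliary pieces in \S IV. Let $J_T$ be the least energy $\int_0^T|u|^2dt$ that suffices to reach any unit vector from the origin in time $T$. It is the reciprocal of the smallest eigenvalue of the Gramian $\int_0^Te^{-Lt}BB^Te^{-Lt}dt$, and it decreases to a limit $J_\infty$ as $T\to\infty$.

We denote the \emph{budget} by $\En$, and throughout the paper
\[
X=\ln\En.
\]
If $J_\infty\le\En$, then
\begin{equation}
|x|^2\le\En\int_0^\infty|B^Te^{-Lt}x|^2dt\qquad\text{for all }x\in\mathbb R^n.
\label{obs}
\end{equation}
Taking an eigenvector for $\lambda_n$ gives $\Delta(G)\le\lambda_n\le\En/2$. Hence the \emph{level} $\ell(i)=\ln d(i)/X$ of every node lies in $[0,1]$. We record the levels in the measures
\[
\nu_G=\frac1n\sum_{i\in V}\delta_{\ell(i)},\qquad
\mu_G=\frac{X^2}{n}\sum_{j\in V_C}\delta_{\ell(j)}.
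\]

Consider a sequence of networks and budgets with $\En\to\infty$; the index is suppressed. The sequence has \emph{profile} $(\nu,\mu)$ if $\nu_G$ and $\mu_G$ converge weakly to a probability measure $\nu$ and a finite measure $\mu$ on $[0,1]$. In that case $m=(\mu([0,1])+o(1))\,n/X^2$. By compactness, every sequence with $J_\infty\le\En$ and $m=O(n/X^2)$ has a subsequence with a profile. Our problem is to decide which profiles occur.

\section{A Degree Condition for General Networks}

In this section, we derive the constraint that the budget places on a profile. Define
\[
\Phi(a,\tau)=\big(1-\max\{2a,\,3\tau-a\}\big)_+.
\]
We call a pair $(\nu,\mu)$ of a probability measure and a finite measure on $[0,1]$ \emph{admissible} if $\nu$ has a density $f$ with
\begin{equation}
\pi^2f(\tau)\le\int\Phi(a,\tau)\,d\mu(a)\quad\text{for almost all }\tau.
\label{adm}
\end{equation}

\begin{theo}
If a sequence of networks with $J_\infty\le\En$ and $\En\to\infty$ has a profile, then this profile is admissible.
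\label{thnec}
\end{theo}

As an example, suppose that the average degree is bounded, or that the graphs are regular. Every limit of $\nu_G$ then has an atom, so such networks can meet the budget only if $mX^2/n\to\infty$.

\subsection{Eigenvalues and Degrees}

We first compare $L$ with $D$ outside a subspace of small dimension. Fix $0<\eta\le1/2$. Let $\mathcal S$ be spanned by the eigenvectors of $\mathcal L$ with eigenvalues at most $\eta$, and let $r=\dim\mathcal S$. We call $w\in\mathbb R^n$ \emph{ordinary} if $D^{-1/2}w\perp\mathcal S$. Part 1 below is a weak form of a bound of Lyons and Oveis Gharan \cite{lyons}, and its proof uses their path argument.

\begin{lem}
Let $G$ be connected, with degrees $d_1\le\dots\le d_n$. Then:
\begin{enumerate}
\item $r\le1+8n\eta^{1/4}$;
\item $\lambda_i\le2d_i$ for all $i$, and $\lambda_{i+r}\ge\eta d_i$ for $i\le n-r$;
\item $w^TL^\dagger w\le\eta^{-1}w^TD^{-1}w$ for every ordinary $w$.
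\end{enumerate}
\label{lemslow}
\end{lem}

\emph{Proof:} 1) Let $Q$ be the spectral projector of $\mathcal L$ for $(0,\eta]$, so that $r=1+\sum_vQ_{vv}$. If $Q_{vv}>0$, put $h=D^{-1/2}Qe_v/\sqrt{Q_{vv}}$. Then $h^TDh=1$, $h^TLh\le\eta$, $\one_n^TDh=0$, and $h_v=\sqrt{Q_{vv}/d(v)}$. Take a shortest path from $v$ to a node $i$ with $h_i\le h_v/2$, and let $k$ be its length. Its first $k$ nodes give $1\ge kh_v^2/4$, and its edges give $\eta\ge h_v^2/(4k)$. Therefore $Q_{vv}\le4d(v)\sqrt\eta$, and the nodes with $d(v)\le\eta^{-1/4}$ contribute at most $4n\eta^{1/4}$.

For the other nodes, $Q\preceq4(I-\mathcal L)^2$ gives
\[
Q_{vv}\le4\eta^{1/4}\sum_{i\in N(v)}\frac1{d(i)}.
\]
These nodes also contribute at most $4n\eta^{1/4}$, because
\begin{equation}
\sum_{v\in V}\sum_{i\in N(v)}\frac1{d(i)}=n.
\label{count}
\end{equation}

2) The first inequality follows from $L\preceq2D$. For the second, index the nodes by increasing degree, and consider the vectors $x$ with $D^{1/2}x\perp\mathcal S$ that vanish on the first $i-1$ nodes. They form a subspace of codimension at most $i-1+r$, on which $x^TLx\ge\eta x^TDx\ge\eta d_i|x|^2$. The Courant--Fischer theorem applies.

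3) The vector $z=D^{-1/2}\mathcal L^\dagger D^{-1/2}w$ solves $Lz=w$. Hence $w^TL^\dagger w=w^Tz\le\eta^{-1}w^TD^{-1}w$. \carre

\subsection{Energy Analysis of a General Network}

A control node sees the network through the sum over its neighbors. The identity (\ref{count}) limits the total strength of these sums at low frequencies, and the degree limits it at high frequencies. These two limits produce the two terms in $\Phi$.

\emph{Proof of Theorem \ref{thnec}:} Fix $\theta>0$ and an interval $\mathcal I$ that is relatively open in $[0,1]$. Let $n_{\mathcal I}$ be the number of nodes with levels in $\mathcal I$. We will show that
\begin{equation}
n_{\mathcal I}\le\frac{(1+\theta)X^2}{\pi^2}\sum_{j\in V_C}\int_{\mathcal I}\Phi(\ell(j),\tau)\,d\tau+o(n).
\label{window}
\end{equation}
We may assume $n_{\mathcal I}>0$. Let $d_-$ and $d_+$ be the least and the greatest degree of these nodes. Take $\eta=X^{-16}$, and let $P$ be the spectral projector of $L$ for $\Omega=[\eta d_-,2d_+]$. By Lemma \ref{lemslow},
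\begin{equation}
\operatorname{rank}P\ge n_{\mathcal I}-r,\qquad r\le1+8n/X^4.
\label{rankP}
\end{equation}
Put $Y=\ln(2\Delta(G)/\eta)$, so that $\ln\Omega$ has length at most $Y$. Since a profile exists, $1\le m=O(n/X^2)$. Hence $n\to\infty$, $Y=O(\ln n)$, and $Y=O(X)$. It follows that $rY^3=o(n)$.

\emph{Step 1: Grouping the control nodes.} For $d=1,2,4,\dots$, let $S_d=\{j\in V_C:d\le d(j)<2d\}$. There are $O(Y)$ nonempty groups. Let $A_d$ consist of the columns of $A$ indexed by $S_d$. Being ordinary amounts to $r$ linear conditions. We can therefore choose an orthogonal matrix $O_d$ such that all but at most $r$ columns of $A_dO_d$ are ordinary.

Below, $w$ runs over the $m$ columns of the matrices $A_dO_d$, and $d$ denotes the index of the group of $w$. Let
\[
\sigma(w)=w^TP(L^\dagger+d^{-1}I)w.
\]
The sum of a quadratic form over the columns of $A_dO_d$ equals its sum over the columns of $A_d$. Thus Lemma \ref{lemslow} and (\ref{count}) give
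\begin{equation}
\sum_{w\ \mathrm{ordinary}}\sigma(w)\le n/\eta+2m.
\label{strength}
\end{equation}
The remaining $O(rY)$ vectors have $|w|\le\Delta(G)$, and hence $\sigma(w)\le2\Delta(G)^2/\eta\le e^{2Y}$.

\emph{Step 2: One filter for each vector.} For ordinary $w$ and $\xi\in\ln\Omega$, let
\[
g_w(\xi)=\big(X+17\ln X-\max\{2\ln d,\,3\xi-\ln d\}\big)_+.
\]
For the other vectors, add $2Y$ to this function. Let $Z_w$ be given by Lemma \ref{lemzeros}, and put
\[
\psi_w(\lambda)=\frac1{d+\lambda}\prod_{z\in Z_w}\frac{z-\lambda}{z+\lambda}.
\]
For $\lambda\in\Omega$, (\ref{kappa}) gives
\begin{align*}
\frac{\psi_w(\lambda)^2}{\lambda}
&\le\Big(\frac1\lambda+\frac1d\Big)\frac{d}{(d+\lambda)^3}\,e^{-g_w(\ln\lambda)}\\
&\le\Big(\frac1\lambda+\frac1d\Big)\frac1{\En X^{17}},
\end{align*}
because $d/(d+\lambda)^3\le\min\{d^{-2},d\lambda^{-3}\}$. If $w$ is not ordinary, there is a further factor $e^{-2Y}$.

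On the range of $P$, consider the nonnegative quadratic form
\[
\Theta(x)=\sum_w\int_0^\infty\big(w^Te^{-Lt}\psi_w(L)x\big)^2dt.
\]
Its trace is $\frac12\sum_ww^TP\psi_w(L)^2L^\dagger w$. By Step 1,
\begin{equation}
\operatorname{tr}\Theta\le\frac{nX^{16}+3m}{\En X^{17}}\le\frac{4n}{\En X}.
\label{trace}
\end{equation}

\emph{Step 3: Comparison with the output.} Let $\mathcal U$ consist of the vectors $x$ in the range of $P$ that vanish on $V_C$ and satisfy (\ref{constraints}) for every pair $(w,\psi_w)$. Then
\begin{equation}
\operatorname{rank}P\le\dim\mathcal U+2m+\sum_w|Z_w|.
\label{codim}
\end{equation}
Let $x\in\mathcal U$ and $j\in S_d$, and put $y_j(t)=e_j^Te^{-Lt}x$. Since $y_j(0)=0$, the $j$th equation of the network gives
\[
\hat y_j(s)=\frac{e_j^TA(sI+L)^{-1}x}{s+d(j)}.
\]
For imaginary $s$, we have $|s+d(j)|\ge|s+d|$ and $|\psi_w(-s)|=1/|s+d|$. Summing over each group and using the orthogonality of $O_d$, we get
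\[
\sum_{j\in V_C}|\hat y_j(s)|^2\le\sum_w\big|\psi_w(-s)\,w^T(sI+L)^{-1}x\big|^2.
\]
By Lemma \ref{lemfilter} and Plancherel's theorem, $\sum_j\|y_j\|^2\le\Theta(x)$. Hence (\ref{obs}) gives $\Theta(x)\ge|x|^2/\En$ on $\mathcal U$, and (\ref{trace}) implies $\dim\mathcal U\le4n/X$.

\emph{Step 4: Counting the zeros.} Match the vectors $w$ of each group with the nodes $j$ of that group. For ordinary $w$, we have $g_w(\xi)\le X\Phi(\ell(j),\xi/X)+O(\ln X)$. Moreover, $\ln\Omega$ is contained in $X\mathcal I$, apart from two pieces of length $O(\ln X)$. For the other vectors, $\int g_w$ increases by at most $2Y^2$. Lemma \ref{lemzeros} now gives
\begin{align*}
\sum_w|Z_w|\le{}&\frac{(1+\theta)X^2}{\pi^2}\sum_{j\in V_C}\int_{\mathcal I}\Phi(\ell(j),\tau)\,d\tau\\
&+O(mX\ln X+rY^3).
\end{align*}
The error is $o(n)$. With (\ref{rankP}) and (\ref{codim}), this proves (\ref{window}).

Finally, $\nu(\mathcal I)\le\liminf n_{\mathcal I}/n$, since $\mathcal I$ is open. Dividing (\ref{window}) by $n$, passing to the limit, and letting $\theta\to0$, we obtain
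\[
\pi^2\nu(\mathcal I)\le\int_{\mathcal I}\int\Phi(a,\tau)\,d\mu(a)\,d\tau.
\]
This extends to open sets and, by outer regularity, to Borel sets. Thus (\ref{adm}) holds. \carre

\section{Networks Built from Threshold Graphs}

We now prove that (\ref{adm}) is the only restriction on a profile, even if the control time is one and the size is prescribed.

\begin{theo}
Let $(\nu,\mu)$ be admissible, with both measures supported in $[0,b]$, where $0<b\le1$. Consider any sequence of triples $(n,\Delta,\En)$ with $\En\to\infty$, $\Delta\le n$, and $\liminf\ln\Delta/X\ge b$. From some index on, there are networks with exactly $n$ nodes, $\Delta(G)\le\Delta$, and $J_1\le\En$, whose sequence has profile $(\nu,\mu)$.
\label{thsuf}
\end{theo}

The networks are assembled from blocks. To analyze the blocks separately, we use the damped equation
\begin{equation}
\dot x=-(L+XI)x,\qquad y=B^Tx.
\label{damped}
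\end{equation}
Let $\tilde J$ be the least constant such that $|x(0)|^2\le\tilde J\|y\|^2$ for all its solutions.

\begin{lem}
Let $X\ge4$, and consider disjoint networks, each with $\tilde J\le\En/8$. Select one control node in each, and connect the selected nodes by a path. The resulting network has $J_1\le\En$.
\label{lemlink}
\end{lem}

\emph{Proof:} Let $L_0$ be the Laplacian of the union. Then $L=L_0+BFB^T$, where $F$ has norm at most $4$. Let $y_0$ be the output of (\ref{damped}) for $L_0$, with the same initial state. By variation of constants, $y_0-y$ is the convolution of $y$ with a kernel of norm at most $4e^{-Xt}$. Hence $\|y_0\|\le2\|y\|$, and $\|y\|^2\ge2|x(0)|^2/\En$.

The times $t\ge1$ contribute at most $e^{-2X}|x(0)|^2\le|x(0)|^2/\En$ to $\|y\|^2$. Removing the damping only increases the integral over $[0,1]$, so $J_1\le\En$. \carre

\subsection{Construction of a Block}

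Fix a measurable function $q:[0,1]\to[0,1]$ and numbers
\begin{equation}
0<\varepsilon<\alpha<\beta,\qquad 3\beta-\alpha\le1-2\varepsilon.
\label{param}
\end{equation}
On $[\varepsilon,\beta]$, put $g(\tau)=\Phi(\alpha,\tau)-\varepsilon$. This function takes values in $[\varepsilon,1]$ and has Lipschitz constant $3$. In the rest of this section, $\En$ is large in terms of the fixed parameters.

\emph{Procedure 1:}
\begin{enumerate}
\item Mark the first points $\tau\in[\varepsilon,\beta]$ at which $X^2\int_\varepsilon^\tau qg$ reaches $\pi^2,2\pi^2,\dots$. Delete the marks in $(\alpha-1/X,\alpha+2/X)$, and add the mark $\alpha+1/X$. Denote the marks by $\tau_1<\dots<\tau_K$.
\item Let $h_k=\lceil\En^{\tau_k}\rceil$, and let $M$ be the least power of four with $M\ge X\En^\beta$. Take a clique of \emph{hubs} $1,\dots,h_K$ and independent cells $C_1,\dots,C_K$ of size $M$. Connect each node of $C_k$ to the hubs $1,\dots,h_k$. This is a threshold graph.
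\item Let $R_k=4^{p_k}$ be the greatest power of four not exceeding $\En^{\min\{\tau_k,\alpha\}}/X^3$. Add a cell $C_0$ of size $M$, and connect it to $C_k$ by the biadjacency matrix
\[
H_k=\tfrac12\big(\one_{4\times4}^{\otimes p_k}+(\one_{4\times4}-2I_4)^{\otimes p_k}\big)\otimes I_{M/R_k}.
\]
\item Let $V_C$ consist of $C_0$ and the hubs.
\end{enumerate}

Let us record some properties of this block. Put $\tau_0=\alpha$; this auxiliary point is not a mark. For any two indices $k,l\in\{0,\dots,K\}$ with $\tau_k<\tau_l$,
\begin{equation}
X^2\int_{\tau_k}^{\tau_l}g\ge\pi^2.
\label{gap}
\end{equation}
For the original marks this follows from $q\le1$. The two added points are at distance at least $1/X$ from every other point, and $g\ge\varepsilon$. In particular, $\tau_l-\tau_k\ge\pi^2/X^2$. Hence $K\le X^2$ and $h_1<\dots<h_K$.

The matrix $\one_{4\times4}-2I_4$ is a symmetric Hadamard matrix. Its eigenvalue is $2$ on $\one_4$ and $-2$ on the orthogonal complement. Therefore $H_k$ is a symmetric $(0,1)$-matrix with row sums $r_k=(R_k+\sqrt{R_k})/2$. Take an orthonormal basis of $\mathbb R^4$ containing $\one_4/2$. Its Kronecker products form a common eigenbasis of all the $H_k$, which contains $\one_M/\sqrt M$. Each eigenvalue $c_k$ of $H_k$ equals $r_k$ or $\pm\sqrt{R_k}/2$, so
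\begin{equation}
R_k/4\le c_k^2\le r_k^2.
\label{hadamard}
\end{equation}

The block is connected and has at most $X^{O(1)}\En^\beta$ nodes. The nodes of $C_k$, $k\ge1$, have degree $h_k+r_k=(1+o(1))\En^{\tau_k}$. The nodes of $C_0$ have degree $d=\sum_kr_k$, and
\begin{equation}
\En^\alpha/(8X^3)\le d\le\En^\alpha/X,
\label{degC0}
\end{equation}
where the lower bound comes from the mark $\alpha+1/X$. There are $o(M)$ hubs, and only $O(X)$ marks were deleted. Consequently, in the weak sense,
\begin{equation}
\frac1{MX^2}\sum_{i\in V}\delta_{\ell(i)}\to\frac{qg}{\pi^2}\,d\tau,\qquad
\frac1M\sum_{j\in V_C}\delta_{\ell(j)}\to\delta_\alpha,
\label{blockprofile}
\end{equation}
where $g$ is extended by zero outside $[\varepsilon,\beta]$.

\subsection{Energy Analysis of a Block}

\begin{pro}
The block obtained from Procedure 1 satisfies $\tilde J\le X^{O(1)}\En^{1-\varepsilon}$.
\label{problock}
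\end{pro}

\emph{Proof:} For each vector $\omega\perp\one_M$ of the common eigenbasis, let $\mathcal W_\omega$ consist of the states that vanish on the hubs and are multiples of $\omega$ on each of $C_0,\dots,C_K$. Let $\mathcal W_0$ consist of the states that are constant on each of these cells and arbitrary on the hubs. These subspaces form an orthogonal decomposition, and each is invariant under $L$ and $BB^T$. We may thus treat them one at a time.

\emph{Step 1: Separation of the rates.} Let $\rho_0=\En^\alpha$, and let $\rho_k=X+h_k+r_k$ for $k\ge1$. Then $\ln\rho_k=X\tau_k+O(X^{-3})$ for all $k\ge0$.

Fix $k$, and let $\mathcal N(\xi)$ count the indices $l\ne k$ with $|\ln\rho_l-\ln\rho_k|\le\xi$. By (\ref{gap}), $\mathcal N(\xi)=0$ for $\xi<1/X$. In general, the counted points satisfy $X|\tau_l-\tau_k|\le\xi'$, where $\xi'=\xi+X^{-2}$. Using (\ref{gap}) and $g(\tau)\le g(\tau_k)+3|\tau-\tau_k|$, we obtain
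\[
\mathcal N(\xi)\le\frac{2Xg(\tau_k)\xi'+3\xi'^2}{\pi^2}\le\frac{2Xg(\tau_k)}{\pi^2}\,\xi+1+\xi^2.
\]
Since $\int_0^\infty\xi|\kappa'(\xi)|d\xi=\pi^2/2$, it follows that
\begin{align}
\sum_{l\ne k}\kappa(\ln\rho_l-\ln\rho_k)&=\int_{1/X}^\infty\mathcal N(\xi)|\kappa'(\xi)|\,d\xi\nonumber\\
&\le Xg(\tau_k)+O(\ln X).
\label{product}
\end{align}

\emph{Step 2: The subspaces $\mathcal W_\omega$.} Let $H_k\omega=c_k\omega$, and let the state on $C_k$ be $z_k(t)\omega$. Then $\|y\|=\|z_0\|$, and (\ref{damped}) reads
\[
\dot z_0=-(X+d)z_0+\sum_{k\ge1}c_kz_k,\qquad \dot z_k=-\rho_kz_k+c_kz_0.
\]
Eliminating $\hat z_1,\dots,\hat z_K$ gives
\[
\Big(s+X+d-\sum_{k\ge1}\frac{c_k^2}{s+\rho_k}\Big)\hat z_0=z_0(0)+\sum_{k\ge1}\frac{c_kz_k(0)}{s+\rho_k}.
\]
Write the right-hand side as $(s+\rho_0)\hat\zeta(s)$. By (\ref{hadamard}) and (\ref{degC0}), $\sum_kc_k^2/\rho_k\le d$ and $X+d\le\rho_0$. On the imaginary axis, the factor in parentheses therefore has modulus at most $2|s+\rho_0|$. Hence $\|\zeta\|\le2\|y\|$.

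The signal $\zeta$ is an exponential sum with rates $\rho_0,\dots,\rho_K$. For $k\ge1$, its $k$th coefficient is $c_kz_k(0)/(\rho_0-\rho_k)$. By (\ref{coef}), (\ref{hadamard}), and (\ref{product}),
\[
z_k(0)^2\le X^{O(1)}\,\frac{\rho_k\max\{\rho_k,\rho_0\}^2}{R_k}\,\En^{g(\tau_k)}\|y\|^2.
\]
Up to powers of $X$, the fraction is $\En$ raised to the power
\[
\tau_k+2\max\{\tau_k,\alpha\}-\min\{\tau_k,\alpha\}=\max\{2\alpha,3\tau_k-\alpha\}.
\]
This exponent and $g(\tau_k)$ add up to $1-\varepsilon$. Moreover, $\zeta(0)=z_0(0)$, so (\ref{markov}) gives $z_0(0)^2\le X^{O(1)}\En^\beta\|y\|^2$. Summing over the at most $X^2+1$ cells proves the bound on $\mathcal W_\omega$.

\emph{Step 3: The subspace $\mathcal W_0$.} The hubs fall into $K$ classes $\{h_{k-1}+1,\dots,h_k\}$, where $h_0=0$. The vectors with zero sum supported on one class are eigenvectors with a common eigenvalue. Their joint orthogonal complement in $\mathcal W_0$ has dimension $2K+1$. Thus every coordinate of a solution in $\mathcal W_0$ is an exponential sum with at most $3K+1$ rates, and (\ref{markov}) applies with $\Lambda\le X^{O(1)}\En^\beta$.

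Let $z_k(t)$ now be the common value on $C_k$. The equation of the hub $j=h_k$ is
\[
M(z_k+\dots+z_K)=\dot x_j+(X+d(j))x_j-\sum_{\mathrm{hubs}\ i\ne j}x_i.
\]
All hubs are control nodes. By (\ref{markov}), the right-hand side has norm at most $X^{O(1)}\En^\beta\|y\|$. Subtracting consecutive equations and using $M\ge\En^\beta$, we find $\|z_k\|\le X^{O(1)}\|y\|$ for $k\ge1$. A second use of (\ref{markov}) gives
\[
|x(0)|^2\le2\Lambda\Big(\|y\|^2+M\sum_{k\ge1}\|z_k\|^2\Big)\le X^{O(1)}\En^{2\beta}\|y\|^2.
\]
Since $2\beta<3\beta-\alpha<1-\varepsilon$, the proof is complete. \carre

\emph{Proof of Theorem \ref{thsuf}:} Let $f$ be the density of $\nu$, and put $q(\tau)=\pi^2f(\tau)/\int\Phi(a,\tau)d\mu(a)$, with $0/0=0$. After a change on a null set, $0\le q\le1$, and $q=0$ on $(b,1]$.

Approximate $\mu$ weakly by a finite sum $\mu'=\sum_lw_l\delta_{\alpha_l}$, with $w_l>0$ and $\alpha_l\in(0,b)\setminus\{1/2\}$. Since $\Phi$ is Lipschitz, $\int\Phi(a,\tau)d\mu'(a)$ approximates $\int\Phi(a,\tau)d\mu(a)$ uniformly in $\tau$. We choose one block for each $l$.

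If $\alpha_l<1/2$, use Procedure 1 with this $q$, with $\alpha=\alpha_l$, with $\beta$ slightly below $\min\{b,(1+\alpha_l)/3\}$, and with $\varepsilon$ small. Then (\ref{param}) holds. Note that $q\,\Phi(\alpha_l,\cdot)$ vanishes beyond this minimum.

If $\alpha_l>1/2$, then $\Phi(\alpha_l,\cdot)=0$. In this case, use a clique of $M=\lceil\En^{\alpha_l}\rceil$ nodes, all of which are control nodes. It has $\tilde J\le2(M+X)$ and satisfies (\ref{blockprofile}) with $g=0$.

In both cases $\tilde J\le\En/8$ for large $\En$. Let $\nu'$ be the sum of the first limits in (\ref{blockprofile}), with weights $w_l$. The choices can be made so that $(\nu',\mu')$ is as close to $(\nu,\mu)$ as we wish. In particular, the total mass $|\nu'|$ is close to one.

Let the $l$th block have size $n_l$ and parameter $M_l$. Then $n_l\le\En^{b'}$ for a fixed $b'<b$, so $n_l=o(\Delta/X^2)$. Put
\[
W=n\Big/\sum_l\frac{w_ln_l}{M_l},
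\]
and take $\lfloor Ww_l/M_l\rfloor$ copies of the $l$th block. Together they have between $n-\sum_ln_l$ and $n$ nodes. Add $o(n/X^2)$ single control nodes, each with $\tilde J=2X$, to reach exactly $n$ nodes. Connect all pieces as in Lemma \ref{lemlink}.

The result has $J_1\le\En$. No degree has grown by more than two, so $\Delta(G)\le\Delta$. By (\ref{blockprofile}), $WX^2/n\to1/|\nu'|$, and the sequence has profile $(\nu'/|\nu'|,\mu'/|\nu'|)$. Weak convergence of finite measures on $[0,1]$ is metrizable, so a diagonal choice over increasingly accurate approximations gives the profile $(\nu,\mu)$. \carre

\section{Optimal Networks and Cographs}

In this section, we use the two theorems to select topologies and control nodes, and then compare the outcome with cographs.

\subsection{The Least Number of Control Nodes}

Fix a control time $T\in[1,\infty]$. Let $m^*(n,\Delta,\En)$ be the least $m$ over all networks of size $n$ with $\Delta(G)\le\Delta$ and $J_T\le\En$.

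For $0\le a\le b$, put $c(a,b)=\int_0^b\Phi(a,\tau)d\tau$. This vanishes if $a\ge1/2$. Otherwise, with $z=\min\{b,(1+a)/3\}$, integration gives
\begin{equation}
c(a,b)=z-\tfrac43z^2-\tfrac32\big(a-\tfrac z3\big)^2.
\label{capacity}
\end{equation}

\begin{theo}
Suppose that $\En\to\infty$, $\Delta\le n$, and $\ln\En=O(\ln\Delta)$. Let $\Delta_*=\min\{\Delta,\En^{3/8}\}$. Then
\[
m^*(n,\Delta,\En)=\frac{(\pi^2+o(1))\,n}{\ln\Delta_*\,\big(\ln\En-\frac43\ln\Delta_*\big)}.
\]
Suppose further that $\ln\Delta_*/X\to\gamma$, and consider any networks that meet these constraints with $m=(1+o(1))m^*$. Then all but $o(m)$ control nodes have degree $\Delta_*^{1/3+o(1)}$. Moreover, $\nu_G$ converges to the probability measure on $[0,\gamma]$ with density proportional to $\Phi(\gamma/3,\cdot)$.
\label{thopt}
\end{theo}

\emph{Proof:} It suffices to consider subsequences on which $\min\{1,\ln\Delta/X\}$ tends to some $b>0$. Then $\ln\Delta_*/X$ tends to $\gamma=\min\{b,3/8\}$. Put $c^*=\gamma-4\gamma^2/3$.

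On $[0,b]$, the function $z-4z^2/3$ is maximal only at $z=\gamma$. The choice $a=\gamma/3$ gives $z=\gamma$ in (\ref{capacity}). Hence $c(a,b)\le c^*$ for $a\in[0,b]$, with equality exactly at $a=\gamma/3$.

Let $\mu^*=(\pi^2/c^*)\delta_{\gamma/3}$, and let $\nu^*$ have density $\Phi(\gamma/3,\cdot)/c^*$ on $[0,b]$. This density vanishes beyond $\gamma$. The pair $(\nu^*,\mu^*)$ is admissible, so Theorem \ref{thsuf} gives $m^*\le(\pi^2/c^*+o(1))n/X^2$.

Conversely, take networks that meet the constraints with $m=O(n/X^2)$, and let $(\nu,\mu)$ be the profile of a subsequence. Both measures are supported in $[0,b]$. By Theorem \ref{thnec}, we can integrate (\ref{adm}) over this interval to get
\begin{equation}
\pi^2\le\int c(a,b)\,d\mu(a)\le c^*\mu([0,b]).
\label{integrated}
\end{equation}
This proves the formula for $m^*$.

If $m=(1+o(1))m^*$, both inequalities in (\ref{integrated}) are equalities. The second forces $\mu=\mu^*$. The first forces equality in (\ref{adm}) almost everywhere on $[0,b]$, so $\nu=\nu^*$. The pair $(\nu^*,\mu^*)$ depends only on $\gamma$, and the remaining claims follow. \carre

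With $\Delta=n$ and $\En\le n^{8/3}$, the theorem gives
\[
m^*=\Big(\frac{16\pi^2}{3}+o(1)\Big)\frac{n}{\ln^2\En}.
\]
As an example, for $\En=n^2$, the best topology uses $(4\pi^2/3+o(1))n/\ln^2n$ control nodes, almost all of degree $n^{1/4+o(1)}$. On the logarithmic scale, its degree distribution is flat up to $n^{1/4}$ and then falls linearly to zero at $n^{3/4}$.

We can also measure the loss caused by control nodes of any other degree.

\begin{corr}
Let $a\in[0,1]$, $\En\to\infty$, and $J_T\le\En$. If all but $o(m)$ control nodes have degree $\En^{a+o(1)}$, then
\[
\frac nm\le\Big(\frac{(1-2a)_+(1+4a)}{6\pi^2}+o(1)\Big)\ln^2\En.
\]
For every $a<1/2$ and any sizes $n\ge\En$, some such sequence of networks attains equality.
\end{corr}

\emph{Proof:} By (\ref{capacity}), $c(a,1)=(1-2a)_+(1+4a)/6$. If $n/(mX^2)$ stays away from zero on a subsequence, a further subsequence has a profile with $\mu$ concentrated at $a$. Integrating (\ref{adm}) gives the bound. For equality, apply Theorem \ref{thsuf} with $b=1$, $\Delta=n$, $\mu=\pi^2\delta_a/c(a,1)$, and $f=\Phi(a,\cdot)/c(a,1)$. \carre

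For instance, when $n\ge\En$, using control nodes of degree $\En^{o(1)}$ raises the least possible $m$ by the factor $9/8$. Using control nodes of degree $\sqrt\En$ or more raises it by an unbounded factor.

\subsection{Control Energy of Cographs}

Removing $C_0$ from a block leaves a threshold graph. In contrast, a network that is itself a threshold graph, or any cograph, needs energy exponential in $n/m$. This applies in particular to the minimal control sets of \cite{mousavi,mousavi2}.

\begin{pro}
Every network on a connected cograph satisfies $J_\infty\ge2^{n/(2m)-10}$. Thus $J_\infty\le\En$ requires $m\ge n/(2\log_2\En+20)$.
\end{pro}

\emph{Proof:} Assume $J_\infty<\infty$. If $i,j$ are sibling leaves of the cotree, then $e_i-e_j$ is an eigenvector, so one of them is a control node. The cotree therefore has at least $n-m$ internal nodes.

At most $m$ internal nodes have a control node as a child, and these include all internal nodes without an internal child. Hence fewer than $m$ internal nodes have two or more internal children. Every remaining internal node has exactly two children, an internal node and an uncontrolled leaf. There are at least $n-3m$ such nodes, and they form at most $2m$ chains. Let $k\ge(n-3m)/(2m)$ be the greatest length of a chain, and put
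\[
p=\lfloor k/4\rfloor\ge n/(8m)-9/8.
\]
If $p=0$, the claim follows from $J_\infty\ge2\lambda_n\ge2$. So let $p\ge1$.

Let $H$ be the set of leaves below this chain, and let $v_1,\dots,v_k$ be the leaves attached to it, from the bottom up. At least $2p$ of them are added by a union. For each such $v_i$, apply (\ref{helmert}) to the set $H\cup\{v_1,\dots,v_{i-1}\}$. Since unions and joins alternate, the resulting eigenvalues $d(v_i)$ are consecutive positive integers. The largest $p$ of them lie in an interval $[\rho,2\rho]$ with $\rho\ge1$.

The corresponding eigenvectors are constant on $H$ and vanish on the control nodes outside $H$. On their span, which is invariant under $L$, we thus have $|B^Tx|\le|w^Tx|$ with $w=\one_H/\sqrt{|H|}$. Let
\[
\psi(\lambda)=\Big(\frac{\sqrt2\rho-\lambda}{\sqrt2\rho+\lambda}\Big)^{p-1}.
\]
This function has modulus one on the imaginary axis. On $[\rho,2\rho]$, we have $\psi^2\le(1+\sqrt2)^{-4(p-1)}\le32^{1-p}$. Some unit vector $x$ in the span satisfies the $p-1$ conditions (\ref{constraints}). By Lemma \ref{lemfilter},
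\[
\|B^Te^{-Lt}x\|^2\le\|w^Te^{-Lt}\psi(L)x\|^2\le32^{1-p}/2.
\]
Therefore $J_\infty\ge2^{5p-4}\ge2^{n/(2m)-10}$. \carre

\section{Conclusion}

For Laplacian networks with a growing energy budget $\En$ and $O(n/\ln^2\En)$ control nodes, the possible limiting distributions of logarithmic degrees have been characterized by the single inequality (\ref{adm}). The inequality holds for all connected unweighted graphs, and it is attained by threshold graphs coupled to their control nodes through Hadamard matrices. For budgets polynomial in the permitted maximum degree, it determines the asymptotically least number of control nodes and the degree statistics of the optimal networks. Cographs miss this optimum by at least a factor of order $\ln\En$. The errors in the main theorems have not been estimated for networks of moderate size, and the selection of control nodes in a given graph under a budget remains a separate problem.

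\end{document}
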